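\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\C}{\mathcal{C}}
\DeclareMathOperator{\ri}{ri}

\begin{document}
\title{Momentum, energy or runaway: a converse theorem for flocking control of Lagrangian systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask what a flocking controller must look like if it is to work without a model of the agents' inertia. We consider, in dimension at least two, protocols that are independent of the inertial frame, have mutually reachable states, and are smooth between isolated sample-and-hold events. Given any constant masses, we prove an alternative. Either the protocol conserves a weighted momentum and dissipates a weighted energy, or arbitrarily small smooth perturbations of the masses produce a runaway: a flock, started at high speed, that keeps cohesion and separation but accelerates without bound and never aligns. For smooth memoryless laws we obtain a necessary and sufficient condition for excluding runaway. If such a law aligns robustly and has an attracting formation, then, up to one positive gain per agent, it is a potential force plus a damping force with zero resultant. For an existing event-triggered law with threshold parameters below two, we find exactly which gains and thresholds exclude runaway. Under periodic sampling of the same law, no gains and no period do.
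\end{abstract}

\begin{IEEEkeywords}
Flocking, Lagrangian systems, event-triggered control, converse passivity.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{B}{irds} and fish travel in groups without a coordinator. Reynolds \cite{reynolds} reproduced this behaviour with three rules, which have become the specification of flocking control:
\\ \noindent$\bullet$ \textit{Cohesion}: the distances between agents remain bounded.
\\ \noindent$\bullet$ \textit{Separation}: neighbours remain a positive distance apart.
\\ \noindent$\bullet$ \textit{Alignment}: the velocity differences tend to zero.

For double integrators, the rules are realized in \cite{tanner} by a potential force and a velocity consensus term. Many variants followed, for instance \cite{olfati,cs,mt}.

For Lagrangian agents with unknown inertia, one may estimate the model adaptively \cite{ghapani}, or keep the double-integrator law and rely on passivity \cite{takegaki,chopra,arcak}. Aranda-Escol\'astico, Colombo and Guinaldo \cite{acg} take the second route and add event-triggered transmission of the velocities. Their controller needs neither model parameters nor adaptation. All these works give sufficient conditions. They do not say whether the energy argument is a convenience or marks the limit of what such controllers can do. In particular, they do not determine whether agents may safely tune their own gains, use one-way links, or sample periodically.

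The closest necessity results are converse passivity theorems. Stability against every passive environment forces passivity for linear time-invariant systems \cite{colgate}. A nonlinear version based on energy extraction appears in \cite{stramigioli}, and versions based on uniform $L_2$ gain appear in \cite{khong,kao}. Networks are listed as an open direction in \cite{khong}. In these results the environment ranges over a large class of dynamical systems. Here it consists of point masses that are almost constant. A related fragility result, for output regulation, is \cite{bin}. In physics, particles with a constant degree of nonreciprocity are known to admit a rescaled energy, while more general nonreciprocal forces can heat them indefinitely \cite{ivlev}.

The main contribution of this article is to show that robustness to \emph{arbitrarily small} variations of \emph{one} set of constant masses already forces the mechanical structure. We work in dimension $d\ge2$, with protocols that are frame independent, recurrent and smooth between hold events, as specified in (A1)--(A3) below. They may be centralized and may have memory.
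\begin{enumerate}
\item Such a protocol obeys a weighted momentum law and a weighted energy inequality, or else arbitrarily small perturbations produce a runaway flock (Theorem~\ref{t:main}). The weights are part of the conclusion. The initial speed of the runaway grows as the perturbation shrinks.
\item For smooth memoryless laws the resulting condition is necessary and sufficient. Robust alignment and an attracting formation force all the weights to be positive. The gradient-plus-damping structure of \cite{tanner} is then unavoidable (Theorem~\ref{t:static}).
\item For the law of \cite{acg} with threshold parameters in $(0,2)$, we find the exact parameter region without runaway (Theorem~\ref{t:event}). Its periodically sampled and delayed versions have runaways for all parameters (Corollary~\ref{c:sample}).
\end{enumerate}

The proofs borrow four ideas: storage functions obtained from cycles \cite{willems,hill}, convexity obtained from concatenation \cite{megretski}, momentum balance obtained from the frame invariance of an energy balance \cite{green}, and the encoding of time-dependent forces in a metric \cite{eisenhart}. The new step is to realize an energy-producing sequence of cycles exactly, as a solution for nearly constant smooth masses.

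Section~\ref{s:back} formulates the problem. Section~\ref{s:main} contains the results and their proofs, and Section~\ref{s:ex} applies them to standard flocking laws.

\section{Background and problem formulation}\label{s:back}

\subsection{Graph theory}
Let $\N=\{1,\dots,N\}$, $N\ge2$, be the set of agents. When a graph is needed, $\mathbb G=(\N,\mathcal E)$ is undirected and connected, $\N_i$ is the set of neighbours of $i$, and $n_i=|\N_i|$. The Laplacian acts by $(Lv)_i=\sum_{j\in\N_i}(v_i-v_j)$, and $Lv=0$ exactly when all the $v_i$ are equal.

\subsection{Agent dynamics}
Agent $i$ has position $q_i\in\R^d$, $d\ge2$, velocity $v_i=\dot q_i$, and Lagrangian $K_i=\frac12v_i^\top M_i(q_i)v_i$. Under a force $u_i$,
\begin{equation}\label{e:EL}
\frac{d}{dt}\frac{\partial K_i}{\partial v_i}-\frac{\partial K_i}{\partial q_i}=u_i,
\qquad\text{hence}\quad \dot K_i=u_i\cdot v_i .
\end{equation}
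A network is \emph{admissible} if each $M_i$ is smooth, symmetric, uniformly positive definite, and bounded together with its first two derivatives. It then has properties (P1)--(P4) of \cite{acg}.

Let $m^0\in\R^N_{>0}$. A \emph{$(k,\varepsilon)$-perturbation} of $m^0$ is an admissible network with $M_i=m_i(q_i)I$, where $m_i$ is scalar and $\|m_i-m_i^0\|_{C^k(\R^d)}<\varepsilon$. For a scalar mass, dropping the index, \eqref{e:EL} reads
\begin{equation}\label{e:conf}
m(q)\dot v-\tfrac12\|v\|^2\,\Pi_v\nabla m(q)=u,
\qquad \Pi_v=I-\frac{2vv^\top}{\|v\|^2}.
\end{equation}
Note that $\Pi_v^2=I$ and $\Pi_vv=-v$.

\subsection{Problem formulation}
Let $\Omega\subset\R^{dN}$ be an open connected set of allowed configurations, invariant under common translations and rotations. Examples are the collision-free configurations and
\[
\Omega_{\mathbb G}=\{q:\ q_i\ne q_j\text{ for }\{i,j\}\in\mathcal E\}.
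\]
A motion $q:[0,\infty)\to\Omega$ is \emph{confined} if $(q_i-q_1)_{i\in\N}$ stays in a compact subset of $\Omega$ and the differences $v_i-v_j$ are bounded. This expresses cohesion and separation. The motion \emph{aligns} if $v_i-v_j\to0$ for all $i,j$, and it \emph{flocks} if it is confined and aligns. A \emph{runaway} is a confined motion that does not align and has $\|v_i\|\to\infty$ for all $i$.

A \emph{protocol} is a causal, time-invariant rule that produces the forces from the motion. Its state is $x=(q,v,\xi)$, where $\xi$ is any kind of memory, such as held samples, a clock or a past segment of the motion. A protocol can be fed a motion whether or not that motion solves \eqref{e:EL}. A \emph{solution} is a $C^1$, piecewise smooth motion that satisfies \eqref{e:EL} with the forces of the protocol.

We assume that there are a set $X$ of states and a family of $C^\infty$ motions in $\Omega$, called \emph{manoeuvres}, with the properties below. Each manoeuvre has finite positive duration, starts from a specified state of $X$ and ends in $X$.
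\begin{enumerate}
\item[(A1)] \emph{Frame independence.} The changes of frame $q_i\mapsto Qq_i+a+bt$, with $Q\in SO(d)$ and $a,b\in\R^d$, act on states and preserve $X$ and the manoeuvres. The protocol commutes with them, the forces becoming $Qu_i$.
\item[(A2)] \emph{Recurrence.} Concatenations of manoeuvres are manoeuvres. For all $x,x'\in X$, some manoeuvre leads from $x$ to a translate of $x'$. Along at least one manoeuvre the relative positions are not constant.
\item[(A3)] \emph{Smoothness between events.} Along a manoeuvre, $u$ is piecewise $C^\infty$, with finitely many interior break points called events. Concatenation creates no new event. For each event $t_0$ there is a smooth map $\Phi$ such that, for all small $\delta>0$, the following holds. If the motion is altered only on $(t_0,t_0+\delta)$, by less than $\delta$ in $C^1$ norm, then $u=\Phi(t,q,v)$ on that interval and the state at $t_0+\delta$ is unchanged.
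\end{enumerate}
We call the change of frame $q_i\mapsto q_i+bt$ a \emph{boost}, and write $x+b$ for the boosted state.

Every smooth, frame independent memoryless law $u=F(q,v)$ satisfies these assumptions: take all states, and all smooth motions with zero acceleration near their end points. Sampled, delayed and event-triggered laws are treated in Section~\ref{s:event}. Assumption (A1) excludes feedback of the absolute velocity, and (A2) excludes adaptive gains that can only increase.

A protocol is \emph{runaway-free near $m^0$} if, for some $k$ and $\varepsilon>0$, no $(k,\varepsilon)$-perturbation of $m^0$ has a runaway solution. It \emph{aligns robustly near $m^0$} if, for some $k$ and $\varepsilon>0$, all confined solutions of all $(k,\varepsilon)$-perturbations align. The second property implies the first. Both are much weaker than global flocking of every admissible network. Our goal is to find what they impose on the protocol.

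\section{Controller structure}\label{s:main}

\subsection{Momentum, energy or runaway}
Write points of $\R^d$ as $(s,y)\in\R\times\R^{d-1}$, and let $\e=(1,0)$. The first lemma says that a fast agent can be made to follow a prescribed path under a prescribed force, by means of a mass with very small derivatives.

\begin{lem}\label{l:real}
Fix positive constants $B_0,B_1,\dots$. Let $q,u$ be smooth $\R^d$-valued functions on an interval. Let $v=\dot q$, let $K$ be a primitive of $u\cdot v$, and put $\mu=2K/\|v\|^2$. Suppose that for each $t$ there is $c=c(t)\ge2B_0+1$ with
\begin{equation}\label{e:bounds}
\begin{gathered}
\|v-c\e\|\le B_0,\qquad |\mu|\le B_0,\\
\|\partial_t^j\dot v\|+\|\partial_t^ju\|\le B_jc^j\quad(j\ge0).
\end{gathered}
\end{equation}
Then there is a smooth function $m$, on the slab swept by the hyperplanes $s=\e\cdot q(t)$, such that $m(q(t))=\mu(t)$ and \eqref{e:conf} holds. On the hyperplane through $q(t)$, the difference $m-\mu(t)$ and every derivative of $m$ of positive order are $O(c^{-2})$. The constants depend only on $d$, the order and the $B_j$.
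\end{lem}

\textit{Proof:} Put $g=2\|v\|^{-2}\Pi_v(\mu\dot v-u)$. Equation \eqref{e:conf} holds if $m=\mu$ and $\nabla m=g$ along the path. These requirements are compatible, because
\begin{equation}\label{e:compat}
\dot\mu=2\|v\|^{-2}(u-\mu\dot v)\cdot v=g\cdot v .
\end{equation}
Since $\e\cdot v>0$, we may use $s=\e\cdot q$ as parameter. Write the path as $(s,y(s))$ and $g=(g_\parallel,g_\perp)$, and define
\begin{equation}\label{e:field}
m(s,y)=\mu(s)+g_\perp(s)\cdot\sin\big(y-y(s)\big),
\end{equation}
with the sine taken componentwise. On the path, $m=\mu$ and $\partial_ym=g_\perp$. Also $\partial_sm=\mu'-g_\perp\cdot y'=g_\parallel$ by \eqref{e:compat}.

For the estimates, fix a time, freeze $c$ at its value there, and put $\tau=ct$. By \eqref{e:bounds}, the functions $v/c$, $\dot v$, $u$ and $K/c^2$ are bounded together with their $\tau$-derivatives of each order. Moreover $ds/d\tau=\e\cdot v/c\in[\frac12,\frac32]$. Hence $c^2g$, $y'$ and $c^2\mu'=c^2g\cdot v/(\e\cdot v)$ are bounded together with their $s$-derivatives of each order. The estimates follow from \eqref{e:field}.\hfill$\square$

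\begin{rem}\label{r:cut}
Suppose that the interval is $[0,\infty)$, that $c\ge c_0$, and that $\mu=\bar m+O(1/c_0)$ for a constant $\bar m>0$. Multiply $m-\bar m$ by a cutoff in $s$ that rises from $0$ to $1$ within the first unit of distance. This gives a mass on all of $\R^d$ with $\|m-\bar m\|_{C^k}=O(1/c_0)$ for each $k$. The motion is a solution after that first unit of distance.
\end{rem}

The next result is the main theorem. Fix a state $x_0\in X$.

\begin{thm}\label{t:main}
Let $d\ge2$, let a protocol satisfy (A1)--(A3), and let $m^0\in\R^N_{>0}$. At least one of the following holds.
\begin{enumerate}
\item[(i)] There are $\lambda\in\R^N\setminus\{0\}$ and translation-invariant functions $P:X\to\R^d$ and $S:X\to\R$ such that every manoeuvre from $x$ to $x'$ satisfies
\begin{align}
\sum_i\lambda_i\int u_i\,dt&=P(x)-P(x'),\label{e:mom}\\
\sum_i\lambda_i\int u_i\cdot v_i\,dt&\le S(x)-S(x').\label{e:en}
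\end{align}
Moreover,
\begin{equation}\label{e:mass}
\lambda\cdot m^0+\e\cdot\big(P(x_0+\e)-P(x_0)\big)>0 .
\end{equation}
\item[(ii)] For every $k$ and $\varepsilon>0$, some $(k,\varepsilon)$-perturbation of $m^0$ has a runaway solution that starts in $X$. It has finitely many events on bounded intervals, and its speeds are at least a positive multiple of $\sqrt t$.
\end{enumerate}
\end{thm}

Here $P$ and $S$ are the momentum and energy stored in the protocol. Inequality \eqref{e:mass} says that the total weighted mass, including any mass that the protocol emulates, is positive.

\textit{Proof:} We identify states that differ by a translation. A \emph{loop} is a manoeuvre that ends at its initial state. For a manoeuvre $\gamma$ put
\[
W_i=\int u_i\cdot v_i\,dt,\qquad J_i=\int u_i\,dt,\qquad A_i=\e\cdot J_i ,
\]
so that $W(\gamma),A(\gamma)\in\R^N$. These quantities add under concatenation. A boost by $b$ preserves $J_i$ and replaces $W_i$ by $W_i+b\cdot J_i$. Let $Q$ be the half-turn in a plane containing $\e$. It preserves $W$ and reverses $A$.

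\emph{Step 1: the cone of loops.} Let $\C\subset\R^{2N}$ be the convex cone generated by the vectors $(W,A)$ of loops at $x_0$. Its closure contains the vector of a loop at any other state. To see this, travel to that state, repeat the loop $n$ times, return, divide by $n$, and let $n\to\infty$. We call this the \emph{repetition argument}.

Applying $Q$ shows that $\overline\C$ is invariant under $(w,a)\mapsto(w,-a)$. So is its relative interior, which equals $\ri\C$ \cite[Thm.~6.3]{rock}. With $\pi(w,a)=w$, we have $\pi(\ri\C)=\ri(\pi\C)$ \cite[Thm.~6.6]{rock}. Averaging a point with its reflection gives
\begin{equation}\label{e:lift}
w\in\ri(\pi\C)\quad\Longrightarrow\quad(w,0)\in\C .
\end{equation}
By (A2), choose a manoeuvre $\gamma_0$ from $x_0$ to $x_0+\e$ along which the relative positions are not constant. The two cases of the theorem depend on whether $m^0-A(\gamma_0)$ belongs to $\overline{\pi\C}$.

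\emph{Step 2: if it does not, (i) holds.} Separation from a closed convex cone gives $\lambda$ with $\lambda\cdot(m^0-A(\gamma_0))>0$ and $\lambda\cdot W\le0$ for every loop at every state. Boosting a loop gives
\[
\lambda\cdot W+b\cdot\textstyle\sum_i\lambda_iJ_i\le0\qquad\text{for all }b\in\R^d .
\]
Hence $\sum_i\lambda_iJ_i=0$ on loops. With $\gamma$ ranging over the manoeuvres from $x_0$ to $x$, define
\[
P(x)=-\sum_i\lambda_iJ_i(\gamma),\qquad S(x)=\inf_\gamma\big(-\lambda\cdot W(\gamma)\big).
\]
Appending a fixed return to $x_0$ shows that $P$ does not depend on $\gamma$ and that $S$ is finite. Concatenation gives \eqref{e:mom} and \eqref{e:en}. Applying \eqref{e:mom} to $\gamma_0$ gives \eqref{e:mass}.

\emph{Step 3: if it does, there is an accelerating motion.} Choose $\bar m\in\R^N_{>0}$ within $\varepsilon/2$ of $m^0$ such that $w=\bar m-A(\gamma_0)\in\ri(\pi\C)$. By \eqref{e:lift} there are finitely many loops $\gamma_\ell$ at $x_0$ and numbers $a_\ell\ge0$, $\ell\ge1$, with
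\[
(w,0)=\textstyle\sum_{\ell}a_\ell\,(W,A)(\gamma_\ell).
\]
For $p\ge1$, let \emph{round} $p$ consist of $\lfloor pa_\ell\rfloor-\lfloor(p-1)a_\ell\rfloor$ copies of each $\gamma_\ell$. The sum of $(W,A)$ over the first $p$ rounds is $p(w,0)+(\rho_p,\rho'_p)$, with $\rho_p$ and $\rho'_p$ bounded.

Fix a large integer $n_0$. For $n\ge n_0$, let \emph{stage} $n$ consist of the next $n$ rounds followed by $\gamma_0$, all boosted by $n\e$. It leads from $x_0+n\e$ to $x_0+(n+1)\e$, and it contains $O(n)$ manoeuvres. Here and below the constants are independent of $n$ and $n_0$. Concatenate all the stages.

If $p_n$ rounds precede stage $n$, the work done in that stage is
\[
n\bar m+n(\rho'_{p_{n+1}}-\rho'_{p_n})+O(1).
\]
By summation by parts, the middle terms of the stages up to $n$ add up to $O(n)$. The work done in any initial portion of stage $n$ is also $O(n)$. Thus, throughout stage $n$, we have $v_i=n\e+O(1)$ and
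\begin{equation}\label{e:K}
K_i(t):=\tfrac12\bar m_in_0^2+\int_0^tu_i\cdot v_i\,dt=\tfrac12\bar m_in^2+O(n).
\end{equation}
Therefore $\mu_i=2K_i/\|v_i\|^2=\bar m_i+O(1/n)$.

Up to boosts and translations, only finitely many manoeuvres are used. So the motion is confined, and \eqref{e:bounds} holds between events with $c=n$. The motion lasts forever and does not align, because $\gamma_0$ recurs. Stage $n$ ends at a time $O(n^2)$, which gives the growth of the speed. If there are no events, Lemma~\ref{l:real} and Remark~\ref{r:cut} prove (ii) for large $n_0$, once the first manoeuvre is discarded.

\emph{Step 4: smooth masses across events.} With a smooth mass, a jump of the force requires a jump of the acceleration. We insert these jumps by altering the motion just after each event, in chronological order. Let $t_0$ be an event in stage $n$, put $c=n$, and assume inductively that $\bar m_i/2\le\mu_i\le2\bar m_i$ up to $t_0$.

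Extend the force smoothly from the left of $t_0$ up to $t_0+3/c$. There are finitely many events up to changes of frame, so the extensions can be chosen with uniform bounds. Apply Lemma~\ref{l:real} to the planned motion $q$ and this extended force. This continues the masses already constructed to functions $m_i^-$ on slightly longer slabs.

Let $\tilde q$ solve \eqref{e:conf} with the masses $m_i^-$, the force $\Phi$ of (A3), and the position and velocity of $q$ at $t_0$. In the frame moving with velocity $c\e$, the derivatives of $\Phi$ near the planned motion are uniformly bounded. So are those of $c^2\nabla m_i^-$. Hence $\ddot{\tilde q}=O(1)$ as long as $\tilde q$ stays $C^1$-close to $q$. For large $c$ it follows that $\tilde q$ exists on $[t_0,t_0+2/c]$. Each differentiation of the equation costs at most a factor $O(c)$. Thus $\eta=\tilde q-q$ satisfies
\[
\partial_t^j\eta=O(c^{\,j-2}),\qquad j\ge0 .
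\]
For $t\ge t_0$ replace $q$ by $q+\psi(c(t-t_0))\eta$, where $\psi$ is smooth, equal to $1$ on $[0,1]$ and equal to $0$ on $[\frac32,\infty)$. By (A3), for large $n_0$ the protocol applies $\Phi$ along the altered piece and afterwards behaves as planned. The bounds \eqref{e:bounds} hold to the right of $t_0$, so Lemma~\ref{l:real} supplies masses $m_i^+$ there.

On $[t_0,t_0+1/c]$ the new motion solves \eqref{e:conf} for both $m_i^-$ and $m_i^+$, with the same force and the same initial kinetic energy. The energy balance gives $m_i^-=m_i^+$ along this piece of the path, and then \eqref{e:conf} gives $\nabla m_i^-=\nabla m_i^+$ there. Interpolate from $m_i^-$ to $m_i^+$ by a cutoff in $s$ over
\[
\tfrac14\le s-\e\cdot q_i(t_0)\le\tfrac12 .
\]
This preserves the value and the gradient along the path. It also preserves the estimates of Lemma~\ref{l:real}, since both functions are within $O(c^{-2})$ of $\mu_i(t_0)$ on this slab.

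The alteration changes $u$ and $v$ by $O(1/c)$ for a time $O(1/c)$, so it changes the work by $O(1/c)$. All these constants depend on earlier alterations only through the assumed bounds on $\mu_i$. Stage $n$ has $O(n)$ events, so the total change of work up to stage $n$ is $O(n)$. Thus \eqref{e:K} persists, which closes the induction for large $n_0$. Remark~\ref{r:cut} now gives (ii) as before.\hfill$\square$

\subsection{Memoryless laws}
Let $u=F(q,v)$ be smooth on $\Omega\times\R^{dN}$ and frame independent. We first turn an inequality on loops into pointwise conditions.

\begin{lem}\label{l:cycle}
Let $E\subset\R^{dN}$ be a subspace containing the common translations. Let $U\subset\Omega$ be a connected, translation-invariant, relatively open subset of an affine space parallel to $E$. Suppose that $\lambda\cdot W\le0$ for all loops in $U$ that start at rest, and put $G_i=\lambda_iF_i$. Then there is a smooth function $V$ on $U$ such that, for $q\in U$ and $v,w\in E$,
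\begin{gather*}
\textstyle\sum_iG_i(q,v)=0,\qquad G(q,0)\cdot w=-dV(q)w,\\
R(q,v):=\big(G(q,0)-G(q,v)\big)\cdot v\ge0 .
\end{gather*}
\end{lem}

\textit{Proof:} Traversing a closed curve ever more slowly gives $\oint G(q,0)\cdot dq\le0$. Reversing the curve gives equality, so $V$ exists. On closed curves we now have $\lambda\cdot W=-\int R\,dt$.

Move from $q$ to $q+\tau v$ at velocity $v$, apart from arbitrarily short starting and stopping phases, and return arbitrarily slowly. In the limit, $\int_0^\tau R(q+tv,v)\,dt\ge0$. Letting $\tau\to0$ gives $R\ge0$.

A rigid translation by any $a\in\R^d$ is a loop, with weighted work $a\cdot\sum_iG_i(q,0)$. Hence $\sum_iG_i(q,0)=0$. Finally, adding $b$ to all the velocities changes $R$ by $-b\cdot\sum_iG_i(q,v)$. Since $R\ge0$ for every $b$, this sum vanishes.\hfill$\square$

Robust alignment concerns only confined solutions, so a nominal stability property is needed to fix signs. We say that $F$ has an \emph{attracting formation for $m^0$} if there are a set $Z\subset\Omega$ and a point $q^*\in Z$ such that:
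\begin{enumerate}
\item[(F1)] $F(\cdot,0)=0$ on $Z$, and any two points of $Z$ are joined by a piecewise $C^1$ path in $Z$.
\item[(F2)] For the constant masses $m^0$, every solution starting at $q^*$ with small enough velocities aligns and, modulo translations, has a limit point in $Z$ as $t\to\infty$.
\end{enumerate}
This holds, for instance, if a force-free formation is asymptotically stable up to rotations and common translational motion.

\begin{thm}\label{t:static}
Let $d\ge2$, let $F$ be a smooth, frame independent memoryless law, and let $m^0\in\R^N_{>0}$.
\begin{enumerate}
\item[(a)] $F$ is runaway-free near $m^0$ if and only if there are $\lambda\in\R^N$ with $\lambda\cdot m^0>0$, a smooth translation-invariant $V:\Omega\to\R$, and a smooth $D$ with $D(q,0)=0$, such that
\begin{equation}\label{e:form}
\begin{gathered}
\lambda_iF_i(q,v)=-\nabla_{q_i}V(q)-D_i(q,v),\\
\textstyle\sum_iD_i=0,\qquad \sum_iv_i\cdot D_i\ge0 .
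\end{gathered}
\end{equation}
\item[(b)] If $F$ aligns robustly near $m^0$ and has an attracting formation for $m^0$, then such a $\lambda$ exists, and every such $\lambda$ has positive entries.
\item[(c)] If \eqref{e:form} holds with all $\lambda_i>0$, no admissible network has a runaway. Suppose also that the sublevel sets of $V$ are compact modulo translations, and that $v\cdot D>0$ unless all the $v_i$ are equal. Then every solution of every admissible network flocks.
\end{enumerate}
\end{thm}

\textit{Proof:} Under \eqref{e:form}, the function $H=\sum_i\lambda_iK_i+V$ satisfies $\dot H=-v\cdot D\le0$ for every admissible network.

(a) If $F$ is runaway-free, Theorem~\ref{t:main} and Lemma~\ref{l:cycle} with $U=\Omega$ give \eqref{e:form}. Since $\sum_i\lambda_iF_i=0$, the function $P$ is constant, and \eqref{e:mass} becomes $\lambda\cdot m^0>0$. Conversely, along a runaway of a sufficiently small perturbation,
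\[
H=\tfrac12\|v_1\|^2\Big(\sum_i\lambda_im_i(q_i)+o(1)\Big)\to\infty ,
\]
which contradicts $\dot H\le0$.

(b) Existence follows from (a). Let $\lambda$ be any vector as in (a), and put $\Lambda=\lambda\cdot m^0>0$.

\emph{No weight is negative.} Suppose that $a:=\lambda_1m_1^0<0$. Start the nominal system at $q^*$ with $v_i=\rho(\delta_{i1}-a/\Lambda)\e$, where $\rho>0$ is small. Then
\[
\sum_i\lambda_im_i^0v_i=0,\quad
\sum_i\lambda_im_i^0\|v_i\|^2=\rho^2\Big(a-\frac{a^2}{\Lambda}\Big)<0 .
\]
The first sum is conserved, so alignment forces $v\to0$. By (F1), $V$ is constant on $Z$. By (F2), $H$ therefore tends to $V(q^*)>H(0)$ along a sequence of times, a contradiction.

\emph{No weight is zero.} Let $U\subset\Omega$ be an open, convex, translation-invariant neighbourhood of $q^*$. For $I\subset\N$ put
\[
E_I=\{w:\ w_i=w_j\text{ for }i,j\in I\},\quad U_I=U\cap(q^*+E_I).
\]
Call $I$ \emph{inert} if $F_i=0$ on $U_I\times E_I$ for all $i\in I$.

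We first prove a claim. Suppose that $\lambda'\ne0$ has support $I'$ disjoint from $I$, and that $\lambda'\cdot W\le0$ for all loops in $U_I$. Then
\begin{equation}\label{e:claim}
F_i=0\ \text{ on }(U_I\cap U_{I'})\times(E_I\cap E_{I'}),\quad i\in I'.
\end{equation}
Apply Lemma~\ref{l:cycle} on $U_I$ to $G_i=\lambda'_iF_i$, obtaining functions $V'$ and $R$. The $G_i$ vanish outside $I'$ and add up to zero, so
\begin{equation}\label{e:orth}
G(q,v)\perp E_{I'}\qquad\text{on }U_I\times E_I .
\end{equation}
Hence $V'$, and with it $dV'$, is constant in the directions of $E_I\cap E_{I'}$. Since $dV'(q^*)=0$, we get $dV'=0$ on $U_I\cap U_{I'}$. Now take $(q,v)$ as in \eqref{e:claim}. By \eqref{e:orth}, $R(q,v)=0$, which is the minimum of $R(q,\cdot)$ on $E_I$. Differentiating in a direction $w\in E_I$ gives
\[
0=-dV'(q)w-G(q,v)\cdot w-\big(\partial_vG(q,v)w\big)\cdot v .
\]
The first term is zero, and so is the last by \eqref{e:orth}. The components $w_i$ with $i\in I'$ are arbitrary, so \eqref{e:claim} follows.

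Now suppose that $\lambda$ has a zero entry. The claim with $I=\emptyset$ shows that its support is a nonempty proper inert set. Let $I$ be a maximal such set. Let $\mathcal L$ be the set of loops in $U_I$, based at $(q^*,0)$, whose relative positions are not constant. On $\mathcal L$ we have $W_i=0$ for $i\in I$.

We show that $0$ lies in the convex hull of $W(\mathcal L)$. Otherwise, separation gives $\lambda'\ne0$, with support $I'$ disjoint from $I$, such that $\lambda'\cdot W\le0$ on $\mathcal L$. By the repetition argument this holds for all loops in $U_I$. By \eqref{e:claim}, $I\cup I'$ is inert, so it equals $\N$ by maximality. Translate the group $I'$ slightly back and forth while $I$ stays at rest. All forces vanish, by \eqref{e:claim} and the inertness of $I$. This is a loop of $\mathcal L$ with $W=0$, a contradiction.

Thus $\sum_\ell a_\ell W(\gamma_\ell)=0$ for a convex combination of loops $\gamma_\ell\in\mathcal L$. Form rounds as in Step~3 of Theorem~\ref{t:main}. Let \emph{block} $p$ consist of round $p$, then a rigid rotation from $q^*$ to $Qq^*$, and then the image under $Q$ of these two pieces. The rotation is a fixed rest-to-rest motion slowed down to last a time $p^2$.

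Each block is a loop with $A=0$. Since $F(\cdot,0)$ vanishes on the rotated copies of $q^*$, the forces during a rotation are $O(p^{-2})$. Any portion of the rotation therefore has work $O(p^{-2})$ and impulse $O(1)$. Along the concatenation of all blocks, both $\int_0^tu_i\cdot v_i$ and $\int_0^t\e\cdot u_i$ are consequently bounded. So are $v$, $u$ and each of their derivatives.

Boost this motion by $c\e$ and take $K_i(0)=\frac12m_i^0c^2$. Then $\mu_i=m_i^0+O(1/c)$ for all time. By Lemma~\ref{l:real} and Remark~\ref{r:cut}, arbitrarily small perturbations of $m^0$ have a confined solution that does not align. This contradicts robust alignment.

(c) This is the classical passivity argument. Along a confined solution $V$ is bounded, so $\dot H\le0$ bounds the velocities. Under the additional hypotheses, $\dot H\le0$ makes every solution global and confined, with bounded velocities and accelerations. Then $v\cdot D$ is integrable and uniformly continuous, so it tends to zero. Compactness gives alignment.\hfill$\square$

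\begin{rem}
The strict inequality in (c) is obtained from \eqref{e:form} by adding $-\epsilon\lambda_i^{-1}(Lv)_i$ to $F_i$, for any $\epsilon>0$. Hence a law satisfying the hypotheses of (b), after an arbitrarily small consensus correction, aligns every confined solution of \emph{every} admissible network.
\end{rem}

\subsection{Event-triggered and sampled laws}\label{s:event}
On $\Omega_{\mathbb G}$, let $V=\sum_{\{i,j\}\in\mathcal E}V_{ij}(\|q_i-q_j\|)$, where
\begin{enumerate}
\item[(V)] each $V_{ij}$ is smooth and nonnegative on $(0,\infty)$, and $V_{ij}(r)\to\infty$ as $r\to0$.
\end{enumerate}
The law of \cite{acg}, with gains $\alpha_i,\beta_i>0$, is
\begin{equation}\label{e:law}
u_i=-\alpha_i\nabla_{q_i}V(q)-\beta_i(L\hat v)_i ,
\end{equation}
where $\hat v_i$ is the velocity last broadcast by agent $i$. The agent broadcasts again when $\|\hat v_i-v_i\|$ reaches
\begin{equation}\label{e:trig}
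\theta_i(\hat v)=\frac{\sigma_i\sum_{j\in\N_i}\|\hat v_i-\hat v_j\|^2}{2\|(L\hat v)_i\|}.
\end{equation}
The convention adopted when the denominator vanishes plays no role below.

Let $Y=\{v:(Lv)_i\ne0\text{ for all }i\}$. This set is open, dense and, since $d\ge2$, connected. Let $X$ consist of the states with $\hat v=v\in Y$. As manoeuvres we take the smooth motions from $X$ to $X$ that have zero acceleration near their end points and finitely many broadcasts. We require each broadcast to occur at a transversal crossing of a threshold, and to leave $\hat v\in Y$ with all errors strictly below their thresholds.

\begin{lem}\label{l:rec}
If $0<\sigma_i<2$ for all $i$, the protocol \eqref{e:law}--\eqref{e:trig} satisfies (A1)--(A3). Moreover, from any state of $X$, any velocity in $Y$ can be reached by a manoeuvre with arbitrarily small duration, displacement, impulse and work.
\end{lem}

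\textit{Proof:} Properties (A1) and (A3) are immediate, with $\Phi$ given by \eqref{e:law} for fixed $\hat v$.

Keep all velocities except $v_i$ fixed. Let $\bar v$ be the mean velocity of the neighbours of $i$, and put $z=\hat v_i-\bar v$. The threshold of agent $i$ is $\theta(\|z\|)$, where
\[
\theta(r)=\frac{\sigma_i}{2}\Big(r+\frac ar\Big),\qquad
a=\frac1{n_i}\sum_{j\in\N_i}\|v_j-\bar v\|^2 .
\]
The condition $\hat v\in Y$ excludes a finite set of points $z$, including $0$. One broadcast moves $z$ to any non-excluded $z'$ with $\|z'-z\|=\theta(\|z\|)$: let $v_i$ cross the threshold at that point and then return to it. The other agents have zero error and remain silent. Call this a step.

For large $r_0$, the region $\|z\|>r_0$ contains no excluded point, and there $\theta$ is strictly increasing with $\theta(r)<r$. Fix $z$ in this region. The sphere of its successors contains a short arc in the region on which $\|z'\|$ crosses the value $\|z\|$. Along that arc, $\|z-z'\|-\theta(\|z'\|)$ changes sign. The sign change persists when the starting and target points are moved slightly away from $z$. So any two points near $z$ are joined in two steps. The region is connected, and hence all its points are mutually reachable.

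Next take any non-excluded $z$ and any ray $z+t\omega$, $t>0$, with $\|\omega\|=1$ and $\omega\cdot z\ge0$. The ray contains a successor of $z$. It also contains a predecessor, because $t-\theta(\|z+t\omega\|)$ is negative at $t=0$ and positive for large $t$. Both points have $t\ge\sigma_i\|z\|/2$, and so have norm at least $(1+\sigma_i^2/4)^{1/2}\|z\|$. Choosing $\omega$ to avoid excluded points and iterating, we see that $z$ can reach the outer region and can be reached from it.

Thus $v_i$ can be moved to any value that keeps $v\in Y$. Since $Y$ is open and connected, any two of its points are joined by finitely many such moves. The trigger depends on the path of $v$ but not on its timing. The moves can therefore be performed arbitrarily fast, with bounded velocities and forces. This proves the last assertion.

To steer the positions, follow a polygonal path in $\Omega_{\mathbb G}$ whose directions lie in $Y$, with fast transitions at the corners and at both ends. Cancel the small position error by a velocity change on one leg that stays below the thresholds. This proves (A2).\hfill$\square$

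\begin{thm}\label{t:event}
Let $d\ge2$, assume (V) and $0<\sigma_i<2$, and let $m^0\in\R^N_{>0}$. For the protocol \eqref{e:law}--\eqref{e:trig}, the following are equivalent.
\begin{enumerate}
\item[(a)] It is runaway-free near $m^0$.
\item[(b)] For every admissible network, each solution has bounded velocities on its interval of existence.
\item[(c)] The ratio $\beta_i/\alpha_i$ is the same for all agents, and
\begin{equation}\label{e:psd}
\sum_{\{i,j\}\in\mathcal E}(2-\sigma_i-\sigma_j)(y_i-y_j)^2\ge0
\quad\forall y\in\R^N .
\end{equation}
\end{enumerate}
\end{thm}

\textit{Proof:} If all errors are at most their thresholds, then
\begin{equation}\label{e:power}
v\cdot L\hat v\ge\tfrac12\sum_{\{i,j\}\in\mathcal E}(2-\sigma_i-\sigma_j)\|\hat v_i-\hat v_j\|^2
\end{equation}
by the Cauchy--Schwarz inequality, as in \cite{acg}. For $\hat v\in Y$, equality holds at $v_i=\hat v_i-\theta_i(L\hat v)_i/\|(L\hat v)_i\|$.

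Assume (c), with common ratio $\kappa$. Then $H=\sum_iK_i/\alpha_i+V$ satisfies $\dot H=-\kappa\,v\cdot L\hat v\le0$, which gives (b). Clearly (b) implies (a).

Assume (a), and take $\lambda$ from Theorem~\ref{t:main}. Call $\hat v\in Y$ \emph{compatible} with $v$ if $\|\hat v_i-v_i\|<\theta_i(\hat v)$ for all $i$. Let $\hat v$ and $\hat v'$ both be compatible with $v$. Starting at $q$, move for a short time $\tau$ with velocity $v$ and memory $\hat v$. Then move for a time $\tau$ with velocity $-v$ and memory $-\hat v'$. By Lemma~\ref{l:rec} and its proof, fast transitions and a small correction turn this into a loop, with arbitrarily small changes of work and impulse. Apply \eqref{e:mom} and \eqref{e:en}, pass to the limit, divide by $\tau$ and let $\tau\to0$. We obtain
\begin{align}
\sum_i\lambda_i\big[2\alpha_i\nabla_{q_i}V(q)+\beta_i(L(\hat v-\hat v'))_i\big]&=0,\label{e:t1}\\
\sum_i\lambda_i\beta_i\,v_i\cdot(L(\hat v+\hat v'))_i&\ge0 .\label{e:t2}
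\end{align}
Taking $\hat v=\hat v'=v\in Y$ in \eqref{e:t1} gives
\begin{equation}\label{e:edges}
\sum_{\{i,j\}\in\mathcal E}(\lambda_i\alpha_i-\lambda_j\alpha_j)\nabla_{q_i}V_{ij}=0 .
\end{equation}
Let two neighbours approach each other while all other pairs stay apart. By (V) their gradient is unbounded, while the other gradients are bounded. Their coefficient in \eqref{e:edges} must therefore vanish. Since $\mathbb G$ is connected, $\lambda_i=\nu/\alpha_i$ for some $\nu\ne0$.

Now take $\hat v'=v\in Y$ and let $\hat v$ range over a neighbourhood of $v$. Equation \eqref{e:t1} shows that $(\beta_i/\alpha_i)_i$ lies in the kernel of $L$, so the ratios are equal. It follows that $\sum_i\lambda_iu_i\equiv0$, so $P$ is constant and \eqref{e:mass} gives $\nu>0$.

Finally, \eqref{e:t2} with $\hat v'=\hat v$ gives $v\cdot L\hat v\ge0$ for all compatible pairs. Let $v$ tend to the case of equality in \eqref{e:power}. The right-hand side of \eqref{e:power} is then nonnegative on the dense set $Y$, which proves \eqref{e:psd}.\hfill$\square$

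\begin{rem}
Theorem~1 of \cite{acg} is stated for arbitrary positive gains and $0<\sigma_i<1$. Its proof symmetrizes sums over edges, which is valid for equal gains. Theorem~\ref{t:event} shows that the statement fails whenever two ratios $\beta_i/\alpha_i$ differ, however slightly. For a common threshold parameter, \eqref{e:psd} says $\sigma\le1$, so the range used in \cite{acg} is sharp up to its end point.
\end{rem}

\begin{cor}\label{c:sample}
Let $d\ge2$, assume (V), and let $h>0$. In \eqref{e:law}, take either $\hat v(t)=v(h\lfloor t/h\rfloor)$ or $\hat v(t)=v(t-h)$. For all positive gains and every $m^0$, alternative (ii) of Theorem~\ref{t:main} holds.
\end{cor}

\textit{Proof:} For sampling, let $X$ consist of the states halfway between samples with $\hat v=v$, and use smooth motions between them with zero acceleration near their end points. For the delay, let $X$ consist of all smooth histories of length $h$, and use their smooth continuations. In both cases (A1)--(A3) hold.

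Suppose that (i) holds, and choose $i$ with $\lambda_i\ne0$. Consider small loops in which only agent $i$ moves. The potential does no net work, so
\[
\lambda\cdot W=-\lambda_i\beta_in_i\int\hat v_i\cdot v_i\,dt .
\]
The integral takes both signs. For sampling, let one sample be $\pm w$ and all the others zero, and let the agent advance by $w$ while that sample is held. For the delay, take $v_i=w\sin\omega t$ over one period, which gives $(\pi/\omega)\|w\|^2\cos\omega h$. This contradicts \eqref{e:en}.\hfill$\square$

Theorem~\ref{t:event} concerns boundedness. We do not claim that \eqref{e:trig} excludes Zeno behaviour. A standard combination of the thresholds in \cite{nowzari,seyboth} does exclude it, and so event triggering achieves what no sampling period can.

\begin{cor}\label{c:pos}
Assume (V), that $V_{ij}(r)\to\infty$ as $r\to\infty$, and that $\beta_i/\alpha_i=\kappa$ for all $i$. Put $b_i=(\sum_{j\in\N_i}\|\hat v_i-\hat v_j\|^2)^{1/2}$, and replace \eqref{e:trig} by $\sigma b_i/(2\sqrt{n_i})+e^{-t}$, with $0<\sigma<1$. Then every solution of every admissible network is free of Zeno behaviour and flocks.
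\end{cor}

\textit{Proof:} We have $\hat v\cdot L\hat v=\frac12\sum_ib_i^2$ and $\|(L\hat v)_i\|\le\sqrt{n_i}\,b_i$. With $H$ as in Theorem~\ref{t:event}, Young's inequality gives
\[
\dot H\le\kappa\sum_i\Big(-\frac{1-\sigma}{4}\,b_i^2+\frac{n_ie^{-2t}}{1-\sigma}\Big).
\]
So $H$ is bounded, the relative positions stay in a compact set, and the accelerations are bounded by some $a>0$. On $[0,T]$, two broadcasts of one agent are at least $e^{-T}/a$ apart. Hence the solution is global. The $b_i$ are square integrable, and so are the errors and the differences $v_i-v_j$. These differences are Lipschitz, so they tend to zero.\hfill$\square$

\section{Examples}\label{s:ex}

\textit{Symmetric and normalized alignment.} Let $\Omega=\R^{dN}$ with $N\ge3$. Let $\phi_{ij}=\phi(\|q_i-q_j\|^2)$, where $\phi$ is smooth, positive and nonconstant on $[0,\infty)$. The Cucker--Smale law $F_i=\sum_j\phi_{ij}(v_j-v_i)$ \cite{cs} satisfies \eqref{e:form} with $\lambda_i=1$ and $V=0$. It has no runaway for any admissible network.

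The Motsch--Tadmor law \cite{mt} divides this force by $\varphi_i(q)=\sum_{j=1}^N\phi_{ij}$. For constant masses, the velocities never leave their initial convex hull. However, the identity $\sum_i\lambda_iF_i=0$ requires $\lambda$ to be proportional to $(\varphi_i(q))_i$ for every $q$. This vector has equal entries when all agents coincide. It does not when one agent is moved to a distance $r$ with $\phi(r^2)\ne\phi(0)$. By Theorem~\ref{t:static}(a), arbitrarily small perturbations of any constant masses produce unbounded velocities.

\textit{One-way communication.} Let $V$ be as in Corollary~\ref{c:pos}, and consider
\[
F_i=-\alpha_i\nabla_{q_i}V-\textstyle\sum_ja_{ij}(v_i-v_j),
\]
where the $a_{ij}\ge0$ define a weakly connected digraph. Suppose that $F$ is runaway-free near some $m^0$. The argument following \eqref{e:edges} gives $\lambda_i=1/\alpha_i$ after scaling. The identity $\sum_iD_i=0$ then says that the weights $a_{ij}/\alpha_i$ are balanced:
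\[
\textstyle\sum_ja_{ij}/\alpha_i=\sum_ja_{ji}/\alpha_j\qquad\text{for all }i .
\]
Conversely, balance gives $v\cdot D=\frac12\sum_{i,j}(a_{ij}/\alpha_i)\|v_i-v_j\|^2$, and Theorem~\ref{t:static}(c) applies. This family therefore has no intermediate case. Either every solution of every admissible network flocks, or there are runaways arbitrarily near every $m^0$.

\textit{Leaders.} Suppose that a smooth, frame independent memoryless law has a leader, meaning that $F_1\equiv0$. Then $\lambda=(1,0,\dots,0)$ satisfies \eqref{e:form}, so the law is runaway-free. By Theorem~\ref{t:static}(b), it cannot both have an attracting formation and align robustly, whatever feedback the followers use.

\section{Conclusions}
We have shown that, under (A1)--(A3), a protocol that tolerates arbitrarily small variations of inertia must conserve a weighted momentum and dissipate a weighted energy. For smooth memoryless laws with an attracting formation, robust alignment forces the gradient-plus-damping form with positive weights. For the event-triggered law of \cite{acg} with $\sigma_i<2$, the same principle gives the exact conditions for bounded velocities.

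The counterexamples are particular high-speed solutions for specially constructed masses. They rule out global guarantees, but not guarantees on a fixed range of speeds. It remains open whether runaway can be made to occur on an open set of initial states, and whether robust alignment forces positive weights for general protocols with memory.

\end{document}
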